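# On the hardness of determining the parameter range of the modified Gauss-Seidel method for *H*-matrix linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Miao and Zheng [Commun. Korean Math. Soc. **28** (2013), 603–613] proved that the modified Gauss-Seidel method with the preconditioner $P_{\max}(\alpha)$ converges for an $H$-matrix when the parameters lie below bounds built from an auxiliary vector, and asked for bounds free of that vector. Their theorem implies the bound $1/\nu$ when the Jacobi spectral radius of the comparison matrix is at most $\nu<1$. We prove that this is an exact complexity threshold: for fixed $\nu$ and fixed $\beta>1/\nu$, deciding convergence for all $\alpha\in[0,\beta)^n$ is coNP-hard, even for $M$-matrices. When $\nu$ is not fixed, it is NP-hard to tell whether the best uniform bound is at most $1+\varepsilon$ or exponentially large. For a single parameter, the best bound valid for all real sign patterns of the entries is NP-hard to approximate within any constant factor. These are worst-case results, and the matrices constructed are nonsymmetric.

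*2020 Mathematics Subject Classification.* 65F10, 65F08, 68Q17.

*Key words and phrases.* $H$-matrix, preconditioner, modified Gauss-Seidel method, parameter range, NP-hardness.

## 1. Introduction

Let

$$Ax=b \tag{1.1}$$

be a real linear system of order $n$ with unit diagonal. Write $A=I-B$ and $B=L+U$, with $L$ strictly lower and $U$ strictly upper triangular. For $i<n$ let $k_i$ be the first index $j>i$ maximizing $|a_{i,j}|$, and let $k_n$ be the first index $j<n$ maximizing $|a_{n,j}|$. As in [12], we suppose that every $a_{i,k_i}$ is nonzero. We study the preconditioner

$$P_{\max}(\alpha)=I+S_{\max}(\alpha)+R_{\max}(\alpha)=I-\sum_{i=1}^n\alpha_i a_{i,k_i}e_ie_{k_i}^T, \tag{1.2}$$

where $R_{\max}(\alpha)$ is the term with $i=n$. Split $P_{\max}(\alpha)A=M_P-N_P$, with $M_P$ the lower triangular part. The modified Gauss-Seidel (MGS) method for (1.1) *converges* if $M_P$ is nonsingular and $T_P=M_P^{-1}N_P$ has spectral radius $\rho(T_P)<1$. Otherwise it *fails*.

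A superdiagonal preconditioner of this type was introduced by Gunawardena et al. [5] and given parameters by Kohno et al. [8]. The choice of the largest entry comes from [9], and the last row from [16]. Convergence of preconditioned Gauss-Seidel methods for $H$-matrices is studied, for example, in [10, 11, 15]. For (1.2), Miao and Zheng [12] proved convergence when $0\le\alpha_i<\beta_i(u)$, where $u$ is a positive scaling vector. In their Remark 3.1 they posed the problem of finding bounds that do not involve $u$.

The best possible uniform bound is

$$\beta^*(A)=\sup\{\beta\ge0:\ \text{the MGS method converges for all }\alpha\in[0,\beta]^n\}.$$

Put $\nu(A)=\rho(|B|)$. The theorem of [12] readily gives $\beta^*(A)\ge1/\nu(A)$. For the SOR method, the classical bound $2/(1+\nu(A))$ is within a factor two of the best one, because SOR fails at $\omega=2$; see [2]. We show that the MGS method has no efficiently computable bound of comparable quality, unless P = NP.

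- For fixed $0<\nu<1$ and $\beta>1/\nu$, it is NP-hard to tell on which side of $\beta$ the number $\beta^*(A)$ lies, even for $M$-matrices with $\|I-A\|_\infty\le\nu$ (Theorem 3.1).
- For strictly diagonally dominant $M$-matrices and fixed $\varepsilon$ and $c$, it is NP-hard to distinguish $\beta^*(A)\le1+\varepsilon$ from $\beta^*(A)\ge2^{n^c}$ (Theorem 3.2).
- The best uniform bound that depends only on the moduli of the entries of a real matrix is NP-hard to approximate within some factor greater than one. If all parameters are equal, this holds for every constant factor (Theorem 3.3).

The closest earlier hardness results concern general uncertain matrices. Robust nonsingularity and robust stability are NP-hard by Poljak and Rohn [14] and Nemirovskii [13], and inapproximability was proved by Coxson and DeMarco [3] and by Fu [4]. Following [14], we start from the maximum cut problem. Those results do not apply directly, since they allow the matrix family to be chosen freely. Here one $M$-matrix determines the whole family, and in our instances $P_{\max}(\alpha)A$ is nonsingular throughout the parameter range considered. We know of no earlier hardness result for the parameter range of the MGS method.

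Section 2 collects the tools, Section 3 contains the three theorems, and Section 4 gives two small examples.

## 2. Preliminaries

We write $|A|=(|a_{i,j}|)$, $\langle A\rangle=I-|B|$, $\mathbf 1=(1,\dots,1)^T$ and $\mathbb D=\{z\in\mathbb C:|z|\le1\}$. Inputs to algorithms are rational. It is *NP-hard to distinguish* X from Y if some polynomial-time map sends satisfiable formulas to instances with property X and unsatisfiable ones to instances with property Y.

**Definition 2.1** ([2])**.** The matrix $A=I-B$ is an $H$-matrix if $\nu(A)<1$, and an $M$-matrix if also $B\ge0$.

**Definition 2.2.** Let $\Omega(A)$ be the set of real matrices $A'$ with unit diagonal and $|A'|=|A|$. Put $\beta_\Omega(A)=\min_{A'\in\Omega(A)}\beta^*(A')$. Define $\beta^1_\Omega(A)$ in the same way, using only parameter vectors with $\alpha_1=\dots=\alpha_n$.

**Lemma 2.1** ([12, Theorem 3.3])**.** *Let $A$ be an $H$-matrix, $u>0$ and $\langle A\rangle u>0$. The MGS method converges if, for every $i$, we have $\alpha_ia_{i,k_i}a_{k_i,i}\ne1$ and*

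$$0\le\alpha_i<\beta_i(u):=\frac{(\langle A\rangle u)_i+2|a_{i,k_i}|u_{k_i}}{|a_{i,k_i}|\,(|A|u)_{k_i}}.$$

**Lemma 2.2.** *For an $H$-matrix, the MGS method converges if $0\le\alpha_i<1/\nu(A)$ for all $i$.*

*Proof.* Choose $t\in(\nu(A),1)$ with all $\alpha_i<1/t$, and let $u=(tI-|B|)^{-1}\mathbf 1$. Then $u>0$ and $|B|u\le tu$. Hence $|a_{i,k_i}a_{k_i,i}|\le t^2$ and $w:=|a_{i,k_i}|u_{k_i}\le tu_i$. Lemma 2.1 applies because

$$\beta_i(u)\ge\frac{(1-t)w/t+2w}{(1+t)w}=\frac1t.\qquad\square$$

Graphs $G=(V,E)$ have no loops or isolated vertices, but may have parallel edges. Let $\mu(G)$ be the largest fraction of the edges that cross a bipartition of $V$. We use the following standard gap form of the hardness of maximum cut.

**Lemma 2.3** (see [6])**.** *There are rational constants $\theta\in(\frac12,1)$ and $g\in(0,\frac12)$ such that it is NP-hard to distinguish $\mu(G)\ge(1+g)\theta$ from $\mu(G)\le(1-g)\theta$.*

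We fix $\theta$ and $g$, and speak of *large-cut* and *small-cut* graphs. Each edge gives two arcs $vw$ and $wv$. For a vector $s$ indexed by the vertices and the arcs, put

$$Q(s)=\frac1{|E|}\sum_{\text{arcs }vw}s_{vw}(s_v-s_w).$$

This is the encoding of cuts used by Alon and Naor [1].

**Lemma 2.4.** *For complex $a,t$ we have $Q(a\mathbf 1+ts)=t^2Q(s)$. If all entries of $s$ lie in $[0,1]$, then $|Q(s)|\le\mu(G)$. Moreover, $Q(s)=\mu(G)$ for some zero-one vector $s$.*

*Proof.* An edge contributes $(s_{vw}-s_{wv})(s_v-s_w)$ to the sum, which gives the identity. Since $Q$ is affine in each variable, $|Q|$ is maximized at a zero-one vector. There an uncut edge contributes zero, and a cut edge at most one in modulus. The choice $s_{vw}=s_v$ makes every cut edge contribute one. □

**Lemma 2.5.** *Let $f$ be analytic near $\mathbb D$ and real on $[-1,1]$, with $f(0)=0$ and $|f|,|f'|\le W$ on $\mathbb D$, where $W\ge1$. Let $0<\delta\le1$ and $0<\tau\le\delta/(6W^2)$. For $\omega(z)\in\{z,-z,z^2\}$ put*

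$$\Delta(z)=1-(1-\tau)\omega(z)-\tau f(z).$$

(i) *If $f(1),f(-1)\le1-\delta$, then $|\Delta|\ge\delta\tau/2$ on $\mathbb D$.*

(ii) *If $\omega(-1)=1$ and $f(-1)>1$, then $\Delta$ has a zero in $(-1,0)$.*

*Proof.* (i) If $z\in\mathbb D$ is within $\delta/(2W)$ of $1$ or $-1$, then $\operatorname{Re}f(z)\le1-\delta/2$, so $\operatorname{Re}\Delta(z)\ge\delta\tau/2$. Otherwise $|1-\omega(z)|\ge\delta/(2W)\ge3\tau W$, so $|\Delta(z)|\ge3\tau W-\tau-\tau W\ge\tau$.

(ii) We have $\Delta(0)=1$ and $\Delta(-1)<0$. □

## 3. Convergence analysis

We first build matrices with a prescribed MGS eigenvalue equation. A *network* is a square matrix $C$ with zero diagonal in which each row $i$ has at most one nonzero entry $c_{i,k}$ with $k>i$, and $c_{k,i}=0$ for that entry. Put

$$x^{(i)}=(x_1,\dots,x_i,zx_{i+1},zx_{i+2},\dots)^T.$$

The equations of the network are

$$[(I-C)x^{(i)}]_i+\alpha_ic_{i,k}[(I-C)x^{(i)}]_k=0\quad\text{for all }i, \tag{3.1}$$

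where the second term is omitted if row $i$ has no entry above the diagonal.

**Lemma 3.1.** *Given a rational network $C\ge0$ of order $n-2$ and rationals $\nu,R$ with $\rho(C)<\nu\le1\le R$, one can compute in polynomial time an $M$-matrix $A$ of order $n$ with $\|I-A\|_\infty<\nu$ and the following property. For $\alpha\in[0,R]^n$, the MGS method fails if and only if* (3.1) *has a nonzero solution for some $z\in\mathbb D$.*

*The same equivalence holds for each $A'\in\Omega(A)$, with the corresponding signs changed in $C$. Every choice of signs in $C$ occurs in this way.*

*Proof.* Let $e=\nu/(2R)$. Extend $C$ to a block upper triangular matrix $\tilde B$ with trailing block $\begin{pmatrix}0&e\\e&0\end{pmatrix}$. In each row of $C$ with no entry above the diagonal, put $e$ in column $n-1$. All other new entries are zero.

For $I-\tilde B$, every entry in a position $(i,k_i)$ is nonzero, and $M_P$, $N_P$ are block upper triangular. The iteration on the trailing block converges by Lemma 2.2, since $R<1/e$. On the leading block, $M_P$ has unit diagonal and $(M_P-zN_P)x=0$ is exactly (3.1). This proves the equivalence for $I-\tilde B$, with any signs.

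Let $u=(\nu I-\tilde B)^{-1}\mathbf 1>0$, $D=\operatorname{diag}(u)$ and $A=I-D^{-1}\tilde BD$. Then $\|I-A\|_\infty<\nu$. Each $k_i$ is chosen from a single nonzero candidate, so the scaling does not change it. Hence $M_P$ and $N_P$ undergo the same similarity. □

Our networks are assembled from four kinds of cells. Entries not listed are zero, and we write

$$\kappa(a,z)=z+a(1-z).$$

*Sum.* This is a row $i$ with entries only to the left of the diagonal. Its equation is $x_i=\sum_{j<i}c_{i,j}x_j$.

*Delay.* Take rows $i,k-1,k$ with $c_{i,k}=c_{k,k-1}=c_{k-1,j}=1$, where $i,j<k-1$. Then $x_k=x_{k-1}=x_j$, so the second term of (3.1) vanishes in row $i$. Thus $x_i=zx_j$, whatever $\alpha_i$ is.

*Chain of length $\ell$.* Take rows $i,\dots,i+\ell$ with $c_{i,i+1}=\dots=c_{i+\ell-1,i+\ell}=c_{i+\ell,j}=1$, where $j<i$. Put $a_l=\alpha_{i+\ell-l}$. Reading (3.1) upwards from the last row gives $x_{i+\ell-l}=\xi_lx_j$, where

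$$\xi_0=1,\qquad\xi_1=\kappa(a_1,z),\qquad\xi_l=z\big((1-a_l)\xi_{l-1}+a_l\xi_{l-2}\big)\quad(l\ge2). \tag{3.2}$$

So the chain multiplies its input $x_j$ by $\xi_\ell(a,z)$. In particular, a chain of length one multiplies by $\kappa$.

*Switch with weight $t\in(0,1)$.* Take rows $i,i+1,i+2$ with $c_{i,i+2}=c_{i+1,j'}=1$, $c_{i+2,j}=t$ and $c_{i+2,i+1}=1-t$, where $j,j'<i$. With $y_1=tx_j$ and $y_2=(1-t)x_{j'}$, its two outputs are

$$X=x_{i+2}=y_1+y_2,\qquad Y=x_i=\kappa(\alpha_i,z)y_1+zy_2. \tag{3.3}$$

Cells are listed in the order in which their outputs are formed, and the two auxiliary rows of every delay are placed at the end. The input of a delay may come later than its output, which allows feedback.

In each network below, all row sums are one, except in a single *damping row* that multiplies its input by some $\gamma\in(0,1)$. This row can be reached from every row in the directed graph of $C$. Therefore $\rho(C)<1$.

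**Theorem 3.1.** *Fix $0<\nu<1$ and $\beta>1/\nu$. There is $\delta>0$ such that, for $M$-matrices with $\|I-A\|_\infty\le\nu$, it is NP-hard to distinguish $\beta^*(A)\le\beta-\delta$ from $\beta^*(A)\ge\beta+\delta$.*

*Proof.* After decreasing $\nu$ slightly, we may take it rational. All constants chosen below are independent of the graph $G$.

*Step 1. A chain with large gain.* If every $a_l$ equals $\beta$, the recurrence (3.2) has characteristic polynomial $t^2+z(\beta-1)t-\beta z$. At $z=1$ its roots are $1$ and $-\beta$. For real $z<1$ close to $1$, they therefore satisfy $|t_1|<1/\nu<|t_2|$. The polynomial takes the value $\beta^2(1-z)\ne0$ at $t=\xi_1$. Thus $\xi_1\ne t_1$, and $t_2^l$ has a nonzero coefficient in $\xi_l$. We can therefore fix $\ell\ge2$ with

$$\Gamma:=\max\{|\xi_\ell(a,z)|:a\in[0,\beta]^\ell,\ z\in\mathbb D\}>\nu^{-(\ell+1)}. \tag{3.4}$$

On the unit circle define the continuous function $H(z)=\Gamma^{-1}\max_a|\xi_\ell(a,z)|$, and let $Z=\{z:H(z)=1\}$. The set $Z$ is compact, and it is nonempty by the maximum principle. It does not contain $1$, since $\xi_\ell(a,1)=1$. Choose $z_0\in Z$ with $|1-z_0|$ largest, and $a^*\in[0,\beta]^\ell$ with $|\xi_\ell(a^*,z_0)|=\Gamma$. Put

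$$\Lambda=\theta\beta^2|1-z_0|^2.$$

*Step 2. Subtraction with nonnegative weights.* On the unit circle the Fejér kernel satisfies

$$0\le K(z):=\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)z^j\le\frac4{q|1-z|^2}.$$

Fix $q\ge2$ so that $8\beta^2K\le g\Lambda/4$ on $Z$. The polynomial $\chi(z)=z^q(K(z)-1)$ has nonnegative coefficients with sum $q-1$.

Give each vertex and each arc its own chain of length one, with factor $\kappa_v$ or $\kappa_{vw}$. Feed a common input to the vertex chains, combine their outputs by delays and sums, pass the results through the arc chains, and average. In this way we multiply the input by

$$p=\frac1{2|E|}\sum_{vw}\kappa_{vw}\,\frac{z^q\kappa_v+\chi(z)\kappa_w}{q}.$$

Let $s$ be the vector of the parameters of these chains. If they lie in $[0,\beta]$, then each $|\kappa|\le2\beta$ on $\mathbb D$. The identity in Lemma 2.4 gives

$$\big|2qz^{-q}p-(1-z)^2Q(s)\big|\le8\beta^2K(z)\qquad(|z|=1). \tag{3.5}$$

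*Step 3. The network.* Choose positive rationals $\gamma_m$ with $\gamma_m\Gamma^m\to2q/\Lambda$. Pass an unknown $x$ through a damping row with factor $\gamma_m$, then through $m$ chains of length $\ell$, then through the cells of Step 2. Return the result to $x$ by a delay. Every unknown is a polynomial multiple of $x$. Hence (3.1) has a nonzero solution exactly when $F(\alpha,z)=1$, where

$$F(\alpha,z)=\gamma_m\,z\,p\prod_{j=1}^m\xi_\ell(a^{(j)},z).$$

For some $h=m(\ell+1)+O(q)$ independent of $G$, every walk of $h$ steps in the graph of $C$ takes a step out of the damping row. Thus $\rho(C)^h\le\|C^h\|_\infty\le\gamma_m$ for large $m$. By (3.4), $\gamma_m<\nu^h$ for large $m$, and then $\rho(C)<\nu$.

*Step 4. Small-cut graphs.* For parameters in $[0,\beta]$ and $|z|=1$, Lemma 2.4 and (3.5) give

$$|F|\le\frac{\gamma_m\Gamma^m}{2q}H(z)^m\Big[(1-g)\theta\beta^2|1-z|^2+8\beta^2K(z)\Big].$$

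The bracket is continuous and at most $(1-3g/4)\Lambda$ on $Z$. Outside any neighbourhood of $Z$, $H^m$ tends to zero uniformly. By the maximum principle, for all large $m$,

$$|F(\alpha,z)|\le1-g/2\qquad(\alpha\in[0,\beta]^n,\ z\in\mathbb D). \tag{3.6}$$

*Step 5. Large-cut graphs.* Choose $\alpha^*\in[0,\beta]^n$ with every $a^{(j)}=a^*$ and $Q(s)=\beta^2\mu(G)$. By (3.5), $2q|p(z_0)|\ge(1+3g/4)\Lambda$. Let $\zeta_0$ be the principal logarithm of $F(\alpha^*,z_0)$. For large $m$, this number is bounded independently of $m$ and $G$, and

$$\operatorname{Re}\zeta_0\ge r:=\log(1+g/2).$$

The polynomial $\Psi(z)=\xi_\ell(a^*,z)/\xi_\ell(a^*,z_0)$ maps $\mathbb D$ into itself, with $\Psi(0)=0$ and $\Psi(z_0)=1$. The number $d=z_0\Psi'(z_0)$ is real, because $|\Psi|$ is maximal on the circle at $z_0$. Schwarz's lemma along the radius gives $d\ge1$. (This is Jack's lemma [7].) Consequently $\Psi(z_0e^{-\zeta/(dm)})^m\to e^{-\zeta}$ uniformly for bounded $\zeta$.

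The degree and the coefficients of $p$ are bounded independently of $G$. Hence, for all large $m$ and uniformly in $G$,

$$\big|F(\alpha^*,z_0e^{-\zeta/(dm)})-e^{\zeta_0-\zeta}\big|\le r/4\qquad(|\zeta-\zeta_0|\le r). \tag{3.7}$$

*Step 6. Conclusion.* Fix $m$ large enough for Steps 3–5. Then $F/\gamma_m$ is a convex combination of products of boundedly many factors $z$, $\kappa$ and $\xi_\ell$. So there is $\delta\in(0,1)$, independent of $G$, such that moving each parameter by at most $\delta$ within $[0,\beta+1]$ changes $F$ by less than $r/4$ on $\mathbb D$. Let $A$ be given by Lemma 3.1 with a fixed $R\ge\beta+1$.

For a small-cut graph, (3.6) and $r<g/2$ give $|F|<1$ on $[0,\beta+\delta]^n\times\mathbb D$. Thus $\beta^*(A)\ge\beta+\delta$.

For a large-cut graph, take $\alpha=(1-\delta/\beta)\alpha^*$. The disk $|\zeta-\zeta_0|\le r$ lies in $\operatorname{Re}\zeta\ge0$, so its points correspond to $z\in\mathbb D$. On its boundary $|e^{\zeta_0-\zeta}-1|\ge r/2$, while the error in (3.7), with $\alpha$ in place of $\alpha^*$, is less than $r/2$. By Rouché's theorem, $F(\alpha,z)=1$ for some $z\in\mathbb D$. Thus $\beta^*(A)\le\beta-\delta$, and Lemma 2.3 finishes the proof. □

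**Remark 3.1.** Fix $0<\nu<1$ and $\beta>0$. Given an $H$-matrix with $\nu(A)\le\nu$, ask whether the MGS method converges for all $\alpha\in[0,\beta)^n$. If $\beta\nu\le1$, the answer is always yes by Lemma 2.2. If $\beta\nu>1$, the question is coNP-hard by Theorem 3.1.

When $\nu(A)$ may approach one, the gap can be made exponential. The idea is to use feedback to build a factor that nearly reaches its maximum at parameter value $1+\varepsilon$ and stays bounded far beyond it.

**Theorem 3.2.** *Fix $0<\varepsilon<1$ and a positive integer $c$. For strictly diagonally dominant $M$-matrices of order $n$, it is NP-hard to distinguish $\beta^*(A)\le1+\varepsilon$ from $\beta^*(A)\ge2^{n^c}$.*

*Proof.* Let $m=\lceil20/(g\varepsilon)\rceil$. The order $n$ of the matrix below depends only on $G$ and $m$, so we may put $R=2^{n^c}$. All parameters lie in $[0,R]$.

A chain of length one and a sum multiply their input by $(1+\kappa)/2$. So $m$ such stages in series multiply it by

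$$\pi(z)=\prod_{l=1}^m\frac{(1+a_l)+(1-a_l)z}2,\qquad\pi(1)=1,\qquad\pi(-1)=\prod_{l=1}^m a_l\ge0.$$

The moduli of the coefficients of $\pi$ sum to at most $R^m$. Hence $\pi$, $z\pi$ and their derivatives are bounded on $\mathbb D$ by $W=(m+1)R^m$.

Put $\eta=1/(12W^2)$. A *limiter* with input $y$ and output $\hat y$ consists of these stages, two delays and two further sums, connected so that

$$\hat y=(1-\eta)z^2\hat y+\eta\,\pi(z)\,\frac{4y+z\hat y}5.$$

Let $D(z)=1-(1-\eta)z^2-\eta z\pi(z)/5$. Lemma 2.5(i), with $f=z\pi/5$ and $\delta=1/2$, gives $|D|\ge\eta/4$ on $\mathbb D$. Also $|D'|\le3$ there. Thus $\hat y=\sigma y$, where $\sigma=4\eta\pi/(5D)$ satisfies

$$|\sigma|\le4W,\quad|\sigma'|\le500W^3\ \text{ on }\mathbb D,\qquad\sigma(1)=1,\qquad\sigma(-1)=\frac{4\pi(-1)}{5+\pi(-1)}. \tag{3.8}$$

Give each vertex and each arc its own limiter. Connect them as in Step 2 above to form the factor

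$$p=\frac1{2|E|}\sum_{vw}\sigma_{vw}\,\frac{\sigma_v+z\sigma_w}2.$$

Let $s$ be the vector of the values $\sigma(-1)/4\in[0,1)$. Then $p(1)=1$ and $p(-1)=4Q(s)$.

Let $\gamma=1/(4\theta)<1/2$, $W_1=5000W^4$ and $\tau=g/(6W_1^2)$. Close the network by

$$x=z^2\big((1-\tau)x+\tau p\gamma x\big).$$

For $z\in\mathbb D$, all unknowns are determined by $x$. So (3.1) has a nonzero solution exactly at the zeros of the function $\Delta$ of Lemma 2.5, with $\omega=z^2$ and $f=\gamma z^2p$. By (3.8),

$$|f|,|f'|\le W_1\ \text{ on }\mathbb D,\qquad f(1)=\gamma\le1-g,\qquad f(-1)=Q(s)/\theta.$$

All weights have polynomial bit length. Let $A$ be given by Lemma 3.1 with $\nu=1$.

*Case (I). $G$ is a small-cut graph.* Lemma 2.4 gives $f(-1)\le1-g$ for every $\alpha\in[0,R]^n$. By Lemma 2.5(i), $\beta^*(A)\ge R$.

*Case (II). $G$ is a large-cut graph.* Take a zero-one vector at which $Q=\mu(G)$. Set all parameters of a limiter to $0$ or to $1+\varepsilon$, according as the corresponding entry is zero or one. In the second case the entry of $s$ is

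$$s_1=\frac{(1+\varepsilon)^m}{5+(1+\varepsilon)^m}\ge1-\frac5{m\varepsilon}\ge1-\frac g4.$$

Hence $f(-1)=s_1^2\mu(G)/\theta\ge(1-g/2)(1+g)>1$. By Lemma 2.5(ii), $\beta^*(A)\le1+\varepsilon$. □

**Remark 3.2.** Consider a polynomial-time rule that assigns to an $H$-matrix bounds $\beta_1,\dots,\beta_n$ guaranteeing convergence for $0\le\alpha_i<\beta_i$. Necessarily $\min_i\beta_i\le\beta^*(A)$. Unless P = NP, the rule must therefore return $\min_i\beta_i\le1+\varepsilon$ for infinitely many $M$-matrices with $\beta^*(A)\ge2^{n^c}$.

Unless NP = coNP, this remains true if the rule is also given the best possible auxiliary object of polynomial size whose validity it can check, such as a scaling vector. Otherwise that object would certify unsatisfiability.

**Remark 3.3.** For $M$-matrices, $\beta^*(A)$ is at most exponential in a polynomial of the input length, so the form of the gap in Theorem 3.2 cannot be improved. Indeed, if $b_{i,k_i}b_{k_i,i}>0$ for some $i$, then $M_P$ is singular when $\alpha_i$ is the reciprocal of this product. Otherwise $\det M_P=1$, and

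$$\det(I-T_P)=\Big(1\pm\prod\alpha_ib_{i,k_i}\Big)\det A,$$

with the product over the unique cycle of $i\mapsto k_i$. Convergence forces this number to have modulus below $2^n$.

The bounds $\beta_i(u)$ depend on $A$ only through $|A|$. One might hope that the best bound of this kind is easier to find, especially for a single parameter. The next theorem shows that it is also hard.

**Theorem 3.3.** *The following hold for strictly diagonally dominant $M$-matrices $A$.*

(i) *For some $\delta>0$, it is NP-hard to distinguish $\beta_\Omega(A)\le3$ from $\beta_\Omega(A)\ge3+\delta$.*

(ii) *For every fixed $R>3$, it is NP-hard to distinguish $\beta^1_\Omega(A)\le3$ from $\beta^1_\Omega(A)\ge R$.*

*Proof.* We may take $R\ge4$ to be an integer, with $R=4$ in (i). The entries of the network now have arbitrary signs. A delay or a chain of length one then changes only the sign of its output. In a switch, (3.3) holds with $y_1=\pm tx_j$ and $y_2=\pm(1-t)x_{j'}$, up to an overall sign of $Y$. The same $y_1,y_2$ occur in both outputs.

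Give each vertex $v$ a switch of weight $1/2$, both of whose inputs are a common input, normalized to $1$. Orient each edge $e=vw$ once, and give it a switch of weight $1/2$ with inputs $X_v,X_w$, in this order. One sum forms

$$p=\frac1{10|E|}\sum_{e=vw}(2X_e+2Y_e+5Y_v+Y_w).$$

For all signs and all parameters in $[0,R]$, the degree and coefficients of $p$, and its Lipschitz constant in $\|\alpha\|_\infty$, are bounded independently of $G$.

Let $z=-1$, so that $\kappa=2\alpha_i-1$, and let all parameters lie in $[0,3]$. Put $s_v=|X_v|\in\{0,1\}$. From (3.3),

$$|Y_v|\le3-s_v,\qquad2|X_e|+2|Y_e|\le5s_v+s_w+|s_v-s_w|.$$

The second bound equals $0,2,6,6$ for $(s_v,s_w)=(0,0),(0,1),(1,0),(1,1)$. Both bounds are equalities when all parameters equal $3$. Every zero-one vector $(s_v)$ occurs for some signs, and the signs in the last sum can align its terms. Hence

$$\max|p(-1)|=\frac{18+\mu(G)}{10}, \tag{3.9}$$

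where the maximum is over all signs and all parameters in $[0,3]$. It is attained at $\alpha=3\cdot\mathbf 1$.

Put $\gamma_0=10/(18+\theta)$. For a large-cut graph, $\gamma_0\max|p(-1)|>1$. For a small-cut graph, $\gamma_0\max|p(-1)|\le1-g/37$. In the latter case there is therefore a fixed $\delta\in(0,1)$ such that, for all signs,

$$\gamma_0|p(-1)|\le1-g/40\qquad(\alpha\in[0,3+\delta]^n). \tag{3.10}$$

(i) Close the network by $x=z((1-\tau)x+\tau p\gamma_0x)$. With arbitrary signs, it has a nonzero solution exactly at the zeros of $\Delta$, where $\omega=\pm z$ and $f=\pm\gamma_0zp$. These two signs can be chosen freely. Since $\kappa=1$ at $z=1$, we have $|f(1)|\le\gamma_0<1-g/40$.

Choose a rational $\tau$ as in Lemma 2.5 for the margin $g/40$, uniformly in the signs, the parameters and $G$. Apply Lemma 3.1 with $\nu=1$. For a small-cut graph, (3.10) and Lemma 2.5(i) give $\beta_\Omega(A)\ge3+\delta$. For a large-cut graph, choose $\alpha=3\cdot\mathbf 1$ and signs with $\omega=-z$ and $f(-1)>1$. The method then fails by Lemma 2.5(ii).

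(ii) Let all parameters equal $a\in[0,R]$. We add cells whose largest gain at $z=-1$ peaks at $a=3$. Choose an integer $j>2R$ with $j\equiv1\pmod5$, and put $t=1/j$ and $J=(j^2-6)/5$.

Feed the same input to both sides of a switch of weight $t$, and form $(1-t)X+tY$. At $z=-1$, for unit input, $(|X|,|Y|)$ equals

$$(1,\ 1-2at)\qquad\text{or}\qquad(1-2t,\ 1-2t+2at),$$

according as $y_1,y_2$ have equal or opposite signs. Since $2at<1$, the largest modulus of the output over all signs is

$$\max\{1-2at^2,\ 1-2t+2at^2\}=1-2at^2.$$

A block consisting of $J$ of these units and one chain of length one, in series, thus has largest gain

$$\varphi(a)=|2a-1|(1-2at^2)^J.$$

On $[0,\frac12]$ we have $\varphi\le1$. On $(\frac12,R]$ the function $\log\varphi$ is strictly concave, and its derivative vanishes at $3$. Moreover,

$$\varphi(3)=5\Big(1+\frac6{5J}\Big)^{-J}\ge5e^{-6/5}>1.$$

So $3$ is the unique maximizer of $\varphi$ on $[0,R]$.

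Insert $m$ blocks in series with $p$, and replace the damping factor by $\gamma_0\varphi(3)^{-m}$. The new function $f$ satisfies $|f(1)|\le\gamma_0$ and

$$\max_{\text{signs}}|f(-1)|=\Big(\frac{\varphi(a)}{\varphi(3)}\Big)^m\gamma_0\max_{\text{signs}}|p(-1)|.$$

Fix $m$, independently of $G$, so that this is at most $1/2$ for $a\in[3+\delta,R]$. For a small-cut graph, (3.10) then gives $|f(-1)|\le1-g/40$ for all $a\in[0,R]$. For a large-cut graph, the maximum exceeds one at $a=3$. Choose $\tau$ for the new $f$ and conclude as in (i). □

**Remark 3.4.** In our matrices $S_{\max}(\alpha)=\operatorname{diag}(\alpha)U$, and $\alpha_n$ acts only on the trailing block. So Theorems 3.1–3.3 also hold for the preconditioners $I+S_{\max}(\alpha)$ and $I+\operatorname{diag}(\alpha)U$. Theorems 3.1 and 3.2 use no switches, and their effective parameters belong to superdiagonal entries. They therefore hold for the preconditioner of [8] as well.

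We make no hardness claim for symmetric matrices, for complex equimodular classes, or for one given matrix with one common parameter.

## 4. Examples

The first example shows that the bound $1/\nu(A)$ is attained. The second shows, without any complexity assumption, that a bound depending only on $|A|$ can be arbitrarily far from $\beta^*(A)$.

**Example 4.1.** Let $A=\begin{pmatrix}1&-\nu\\-\nu&1\end{pmatrix}$ with $0<\nu<1$. At $\alpha_1=\alpha_2=1/\nu$ the preconditioner is singular, so $T_P$ has the eigenvalue $1$. By Lemma 2.2, $\beta^*(A)=1/\nu$.

**Example 4.2.** For rational $0<t<1/2$, let $C$ be the network of order six with

$$c_{1,6}=c_{2,5}=c_{3,4}=c_{4,1}=c_{5,4}=1,\qquad c_{6,2}=1-t-2t^2,\qquad c_{6,3}=t.$$

Let $A$ be the $8\times8$ $M$-matrix given by Lemma 3.1 with $\nu=1$ and $R=2/t$. Equations (3.1) give $x_4=x_5=x_1$, $x_2=zx_1$, $x_3=\kappa(\alpha_3,z)x_1$ and $x_1=zx_6$. With $\lambda=1/z$, they have a nonzero solution exactly when

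$$\lambda^2-t\alpha_3\lambda+t\alpha_3-1+2t^2=0.$$

This quadratic is positive at $\lambda=\pm1$. Its roots therefore lie in the open unit disk exactly when its constant term is less than one. Hence $\beta^*(A)=2/t-2t$.

Reversing the sign of $c_{6,3}$ gives the quadratic

$$\lambda^2+t\alpha_3\lambda-t\alpha_3-1+2t+2t^2,$$

which has the root $-1$ at $\alpha_3=1+t$. Thus $\beta_\Omega(A)\le1+t$, and $\beta_3(u)\le1+t$ for every admissible $u$. For $t=0.01$, no choice of $u$ gives a uniform bound above $1.01$, although $\beta^*(A)=199.98$.

## References

[1] N. Alon and A. Naor, *Approximating the cut-norm via Grothendieck's inequality*, SIAM J. Comput. **35** (2006), 787–803.

[2] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[3] G. E. Coxson and C. L. DeMarco, *The computational complexity of approximating the minimal perturbation scaling to achieve instability in an interval matrix*, Math. Control Signals Systems **7** (1994), 279–291.

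[4] M. Fu, *The real structured singular value is hardly approximable*, IEEE Trans. Automat. Control **42** (1997), 1286–1288.

[5] A. D. Gunawardena, S. K. Jain, and L. Snyder, *Modified iterative methods for consistent linear systems*, Linear Algebra Appl. **154/156** (1991), 123–143.

[6] J. Håstad, *Some optimal inapproximability results*, J. ACM **48** (2001), 798–859.

[7] I. S. Jack, *Functions starlike and convex of order $\alpha$*, J. London Math. Soc. (2) **3** (1971), 469–474.

[8] T. Kohno, H. Kotakemori, H. Niki, and M. Usui, *Improving the modified Gauss-Seidel method for Z-matrices*, Linear Algebra Appl. **267** (1997), 113–123.

[9] H. Kotakemori, K. Harada, M. Morimoto, and H. Niki, *A comparison theorem for the iterative method with the preconditioner $(I+S_{\max})$*, J. Comput. Appl. Math. **145** (2002), 373–378.

[10] H. Kotakemori, H. Niki, and N. Okamoto, *Convergence of a preconditioned iterative method for H-matrices*, J. Comput. Appl. Math. **83** (1997), 115–118.

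[11] Q. Liu, G. Chen, and J. Cai, *Convergence analysis of the preconditioned Gauss-Seidel method for H-matrices*, Comput. Math. Appl. **56** (2008), 2048–2053.

[12] S.-X. Miao and B. Zheng, *On convergence of the modified Gauss-Seidel iterative method for H-matrix linear system*, Commun. Korean Math. Soc. **28** (2013), 603–613.

[13] A. Nemirovskii, *Several NP-hard problems arising in robust stability analysis*, Math. Control Signals Systems **6** (1993), 99–105.

[14] S. Poljak and J. Rohn, *Checking robust nonsingularity is NP-hard*, Math. Control Signals Systems **6** (1993), 1–9.

[15] C.-Y. Zhang, D. Ye, C.-L. Zhong, and S. Luo, *Convergence on Gauss-Seidel iterative methods for linear systems with general H-matrices*, arXiv:1410.3196.

[16] B. Zheng and S.-X. Miao, *Two new modified Gauss-Seidel methods for linear system with M-matrices*, J. Comput. Appl. Math. **233** (2009), 922–930.
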